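# Finding a Stationary Point of a Deep Neural Network is PLS-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

The basic guarantee of non-convex optimization is that gradient descent finds a point with a small gradient whose loss is no larger than the initial one. For neural networks, the known bounds on the number of steps grow exponentially in the depth. We ask whether any algorithm can do better, and show that the task is PLS-complete for fully connected tanh networks with the logistic loss. It is therefore as hard as every polynomial local search problem. This remains true if the gradient may have norm 1 and the loss may exceed its initial value by an absolute constant, and it holds both with weight clipping and with weight decay. If the allowed excess is inverse polynomial, hardness with weight clipping holds for every sufficiently deep architecture, whatever its widths. All weights and biases are trainable, and the initialization does not depend on the data.

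## 1 Introduction

Minimizing the training loss of a neural network is NP-hard (Blum & Rivest, 1992). Convergence analyses therefore usually ask only for an approximate stationary point. Gradient descent finds one in $O(L/\varepsilon^2)$ steps without increasing the loss, where $L$ is the Lipschitz constant of the gradient and $\varepsilon$ is the tolerance. Similar rates hold for stochastic methods (Ghadimi & Lan, 2013). However, for networks with bounded weights, $L$ can be exponential in the number of layers (Herrera et al., 2020). This leaves open whether stationary points of deep networks can be found in polynomial time, for example by preconditioning or by exploiting the explicit form of the loss.

In this paper, we determine the complexity of this problem. Finding a stationary point whose loss is not much larger than that of a given initialization is complete for the class PLS of polynomial local search problems (Johnson et al., 1988). Hardness holds at constant tolerance, where networks of fixed depth are easy.

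As an application, we show that no optimizer has a general stationarity and descent guarantee that is polynomial in the depth, unless all of PLS can be solved efficiently.

The main difficulty is that a reduction cannot prescribe the weights. A solution may distort the function computed by the network far more than the hard instance can tolerate. We overcome this with samples arranged on circles. Their total loss is rotation invariant up to an exponentially small error, whatever the distortion is. We use this invariance to confine four parameters to a neighbourhood of a torus and to implement arithmetic gates with exponential accuracy.

## 2 Related work

Fearnley et al. (2022) proved that finding an approximate KKT point of a smooth function on a box is complete for CLS = PPAD ∩ PLS. This also holds for polynomials of degree five (Babichenko & Rubinstein, 2021) and two (Fearnley et al., 2024). Closest to our work, Hollender & Zampetakis (2023) proved PLS-completeness for bounded smooth functions on the plane, and their theorem is the starting point of our reduction. Kontogiannis et al. (2026) treat second-order stationary points under constraints. In these works the reduction writes down the objective as a program or a polynomial. Here it only chooses the size of the network and the training set.

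For neural networks, most hardness results concern global minimization (Blum & Rivest, 1992; Šíma, 2002; Bertschinger et al., 2023) or testing stationarity of non-smooth losses (Ye, 2026). The lower bounds of Carmon et al. (2020) are for black-box objectives, and those of Shamir (2019) are for gradient descent on deep linear networks. We are not aware of a published completeness result for stationary points of smooth networks.

Our proofs use several known tools. The layerwise recursion for Lipschitz constants, and the network with equal weights that exhibits their exponential growth, appear in Herrera et al. (2020). Exponentially graded scales for simulating circuits go back to Krentel (1990). Fearnley et al. (2024) split a grid into residue classes to cope with failures of bit extraction. The Schwarzian derivative and the Koebe theorems are standard in one-dimensional dynamics (de Melo & van Strien, 1993).

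## 3 Fully connected network setting

### 3.1 Problem setup

We consider networks with input dimension $\ell_0$, hidden widths $\ell_1,\dots,\ell_m$ and one output. For parameters $\theta=(W^u,b^u)_{u=1}^{m+1}$, let
$$a^1=W^1x+b^1,\qquad a^{u+1}=W^{u+1}\tanh(a^u)+b^{u+1},\qquad \mathcal N_\theta(x)=a^{m+1}.$$
A training set is a list of $N$ pairs $(x_i,y_i)$, possibly with repetitions, where $x_i\in[-1,1]^{\ell_0}$ is rational and $y_i=\pm1$. With $g(t)=\log(1+e^t)$, the loss is
$$\Phi(\theta)=\frac1N\sum_{i=1}^N g\big(-y_i\,\mathcal N_\theta(x_i)\big).$$

Let $B\ge2$ be an integer, let $\Omega=\{\|\theta\|_\infty\le B\}$, and let $\Pi$ be the projection onto $\Omega$. We call $\theta\in\Omega$ *$\varepsilon$-stationary* if
$$\|\theta-\Pi(\theta-\nabla\Phi(\theta))\|\le\varepsilon,$$
where $\|\cdot\|$ is the Euclidean norm.

**Problem NetStat.** We are given an architecture and $B$ in unary, a training set, a rational $\theta_0\in\Omega$, and rationals $\varepsilon>0$ and $\delta\ge0$. Find a rational $\varepsilon$-stationary $\theta\in\Omega$ with $\Phi(\theta)\le\Phi(\theta_0)+\delta$.

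Recall that PLS consists of the search problems that reduce in polynomial time to the following one: given Boolean circuits for a cost function and a neighbour function on $\{0,1\}^n$, find a string whose neighbour does not have a smaller cost.

We write
$$\gamma_u=B\ell_u\quad(1\le u\le m),\qquad \gamma=\gamma_m,\qquad \bar\gamma=\max_u\gamma_u,\qquad G=\gamma_1\cdots\gamma_m .$$
Input coordinates are numbered from $0$. All hardness results use the initialization $\theta_*$ defined as follows. The weights leaving input coordinate $0$ and all weights of the layers $2,\dots,m+1$ equal $B$. All other parameters are zero.

### 3.2 Main results

We start with the upper bound. The proofs of the three theorems are given in the Appendix.

**Theorem 3.1.** *NetStat belongs to PLS. It can be solved in time polynomial in the input size, $G$ and $1/\varepsilon$.*

For fixed depth and inverse polynomial $\varepsilon$, the problem is therefore easy. Next, we show that every sufficiently deep architecture is hard.

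**Theorem 3.2.** *For every problem in PLS there is a constant $C$ with the following property. Take an instance of size $n\ge2$, any $B\ge2$, and any architecture with*
$$\ell_0\ge n^C,\qquad m\ge(n+\log_2\bar\gamma)^C .$$
*In time polynomial in $m$, $\ell_0$ and $\bar\gamma$, one can construct a training set and a number $\delta\ge(m\bar\gamma)^{-C}$ such that a solution of the instance can be computed in polynomial time from any rational $1$-stationary $\theta\in\Omega$ with $\Phi(\theta)\le\Phi(\theta_*)+\delta$.*

For narrow networks, $\delta$ can be a constant and the bound on the weights can be almost removed.

**Theorem 3.3.** *There is an absolute rational constant $\delta_0>0$ with the following property. For every problem in PLS, one can map instances in polynomial time to training sets for networks with $\ell_1=\dots=\ell_m=1$ and $B=2$, such that a solution of the instance can be computed in polynomial time from any rational $\theta$ that satisfies $\Phi(\theta)\le\Phi(\theta_*)+\delta_0$ and one of the following conditions:*

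*(a) $\theta$ lies in $\Omega$ and is $1$-stationary;*

*(b) $\|\theta\|_\infty\le2^{m/100}$ and $\|\nabla\Phi(\theta)\|\le2^{m/100}$.*

**Corollary 3.4.** *NetStat is PLS-complete, even for $B=2$, $\theta_0=\theta_*$, $\varepsilon=1$ and $\delta=\delta_0$.*

## 4 Discussion of Theorems

### 4.1 The condition on the loss

**Some condition is needed.** Set all weights and hidden biases to zero and optimize the output bias. The result is stationary for every training set. The comparison with $\Phi(\theta_0)$ excludes such answers, and every descent method satisfies it.

**PLS instead of CLS.** The existence of a KKT point on a box follows from Brouwer's theorem, which is the reason that problem lies in CLS. This argument does not control the loss. By Corollary 3.4, NetStat does not reduce to any of the CLS-complete problems of Section 2, unless PLS = CLS.

### 4.2 The tolerances

For a general objective, a constant tolerance can be obtained by multiplying the objective by an exponential factor. This does not happen here. In Theorem 3.3, we have $0\le\Phi\le5$ on $\Omega$, and inputs and parameters have bounded entries. The necessary amplification is supplied by the layers.

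### 4.3 Scope

The results concern the worst case. The inputs have polynomially many bits and exponentially small entries, and $\theta_*$ is not a typical random initialization. The constant $\delta_0$ is extremely small. We do not know whether $\delta$ can be a constant in Theorem 3.2.

## 5 Applications

**Example 5.1 (Convergence guarantees).** Suppose that a possibly randomized optimizer runs in polynomial time and that, with inverse polynomial probability, one of its iterates solves NetStat with the parameters of Corollary 3.4. We can decode every iterate and check the result. Hence every problem in PLS is solvable in randomized polynomial time. This would contradict the subexponential hardness of Learning With Errors (Jawale et al., 2021).

Moreover, if some problem in PLS needs time $2^{n^{\Omega(1)}}$, then the instances of Theorem 3.3 need time $2^{m^{\Omega(1)}}$. Gradient descent solves them in time $2^{O(m)}$.

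**Example 5.2 (Weight decay).** Take the instances of Theorem 3.3, remove all constraints, and let
$$\Phi_\lambda(\theta)=\Phi(\theta)+\lambda\|\theta\|^2,\qquad \lambda=\frac{\delta_0}{8(m+1)} .$$
It is PLS-complete to find $\theta$ with $\|\nabla\Phi_\lambda(\theta)\|\le1$ and $\Phi_\lambda(\theta)\le\Phi_\lambda(\theta_*)+\delta_0/2$.

Indeed, $\lambda\|\theta_*\|^2=\delta_0/2$. Every solution therefore satisfies $\Phi(\theta)\le\Phi(\theta_*)+\delta_0$, $\|\theta\|^2=O(m)$ and $\|\nabla\Phi(\theta)\|=O(1)$, so condition (b) applies. For membership, apply the proof of Theorem 3.1 to $\Phi_\lambda$ on a box whose boundary has distance at least $2$ from the sublevel set.

## 6 Conclusion and Discussion

We showed that the standard guarantee of gradient descent is PLS-complete to achieve for deep tanh networks, even with constant tolerances. Unless PLS is tractable, a convergence rate that is polynomial in the depth must therefore use assumptions on the data or on the initialization. Random initializations, smoothed data and unbounded activation functions are natural next cases.

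# Appendix

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

## A Proof of the upper bound

*Proof of Theorem 3.1.* We use the layerwise recursion of Herrera et al. (2020), in the maximum norm. Fix $\theta\in\Omega$ and a direction in parameter space with entries in $[-1,1]$. Let $D_u$ and $D_u'$ be the largest absolute first and second directional derivatives of the entries of $a^u$. Then $D_1\le\ell_0+1$, $D_1'=0$, and
$$D_{u+1}\le\gamma_u(D_u+1),\qquad D'_{u+1}\le\gamma_u(D'_u+D_u^2+D_u).$$
Hence $D_u\le(\ell_0+u)\gamma_1\cdots\gamma_{u-1}$ and $D'_{m+1}\le2(\ell_0+m)^2G^2$. It follows that $\nabla\Phi$ is Lipschitz on $\Omega$ with constant $L_\Phi=3(\ell_0+m+1)^2G^2$.

The step $\theta^+=\Pi(\theta-\nabla\Phi(\theta)/L_\Phi)$ decreases $\Phi$ by at least $L_\Phi\|\theta^+-\theta\|^2/2$. Comparing coordinates shows that $L_\Phi\|\theta^+-\theta\|\ge\|\theta-\Pi(\theta-\nabla\Phi(\theta))\|$. So if $\theta$ is not $\varepsilon$-stationary, the decrease is at least $50\varepsilon'$, where $\varepsilon'=\varepsilon^2/(100L_\Phi)$.

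Choose a grid in $\Omega$ that contains $\theta_0$, whose points have polynomially many bits, and on which the rounded step loses at most $\varepsilon'$. Let $\tilde\Phi$ approximate $\Phi$ within $\varepsilon'$. Both can be computed in polynomial time.

The feasible points of the local search are $\theta_0$ and the grid points with $\tilde\Phi\le\tilde\Phi(\theta_0)-2\varepsilon'$. The rounded step is taken if it decreases $\tilde\Phi$ by at least $2\varepsilon'$. Every local optimum is $\varepsilon$-stationary and has loss at most $\Phi(\theta_0)$. Since $0\le\Phi\le3G$, the search ends after $O(G/\varepsilon')$ steps. ∎

## B Auxiliary results on circuits

**Theorem B.1** (Hollender & Zampetakis, 2023, Theorem 3.1 and Section 3.2). *The following promise problem is PLS-hard. We are given $n$ and a program of size $\mathrm{poly}(n)$ that evaluates a function $f:\mathbb R^2\to[-1,1]$ to any number of bits in polynomial time. The function is $1$-periodic in both variables, and $\nabla f$ is $1$-Lipschitz. Find $\alpha$ with $\|\nabla f(\alpha)\|\le2^{-n}$.*

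Their hard instances are periodic by construction. The form above follows by rescaling arguments and values. We fix such an instance from now on. For $p=(p_1,p_2)$ with $p_1,p_2\in\mathbb R^2\setminus\{0\}$, let
$$\alpha(p)=\frac1{2\pi}(\arg p_1,\arg p_2).$$

A *circuit* with gate function $\sigma$ computes $w_i=\sigma(z_i)$ for $i=1,\dots,J$ and outputs $z_{J+1}$. Here $z_i$ is a rational affine function of $p,w_1,\dots,w_{i-1}$.

**Remark B.2.** Let $\sigma'$ be $2$-Lipschitz. Suppose that a circuit has $\mathrm{poly}(n)$ gates and that its coefficients and all $z_i,w_i$ are bounded by $E=2^{\mathrm{poly}(n)}$ on some set of inputs. Replace each gate by a function that is $\epsilon$-close to $\sigma$ in $C^1([-2E,2E])$. By induction over the gates and the chain rule, all values and their gradients change by at most $2^{\mathrm{poly}(n)}\epsilon$, provided that this bound is below $1$.

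**Lemma B.3.** *In polynomial time one can construct a circuit $F$ with gate function $z\mapsto z^2$, whose values are bounded by $2^{\mathrm{poly}(n)}$ on $[-11,11]^4$, such that*
$$\|\nabla F(p)-\nabla(f\circ\alpha)(p)\|\le2^{-n-12}\qquad\text{if }\ \tfrac1{200}\le\|p_1\|,\|p_2\|\le11 .$$

*Proof.* Multiply $f\circ\alpha$ by fixed cut-offs near $p_1=0$ and $p_2=0$. This gives a function $\hat f$ on $\mathbb R^4$ that is computable in polynomial time, has a $C$-Lipschitz gradient, and equals $f\circ\alpha$ near the stated region.

We first use the gate $\sigma(z)=\max(z,0)^2$. It yields squares, hence products. It also yields
$$H(z)=2\sigma(z)-4\sigma(z-\tfrac12)+2\sigma(z-1),$$
which increases from $0$ at $z\le0$ to $1$ at $z\ge1$, and the quadratic B-spline
$$Q(z)=\tfrac12\big[\sigma(z+\tfrac32)-3\sigma(z+\tfrac12)+3\sigma(z-\tfrac12)-\sigma(z-\tfrac32)\big],$$
which vanishes for $|z|\ge3/2$.

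Let $h=2^{-n-C}$ and $X_i=(p^{(i)}+16)/h$, where $p^{(1)},\dots,p^{(4)}$ are the coordinates of $p$. Define
$$\tilde f(p)=\sum_{j\in\mathbb Z^4}f_j\prod_{i=1}^4Q(X_i-j_i),$$
where $f_j$ is a dyadic approximation, within $h^2$, of $\hat f$ at the grid point $X=j$. This scheme reproduces affine functions. Subtracting the first-order Taylor polynomial of $\hat f$ at $p$ gives $\|\nabla\tilde f-\nabla\hat f\|\le Ch$.

To compute $\tilde f$ exactly, split the sum into the $4^4$ residue classes of $j$ modulo $4$. For one coordinate $X$ and one residue $r\in\{0,1,2,3\}$, put $v=(X-r+2)/4$. The only index that can contribute is $j=4\lfloor v\rfloor+r$, and it contributes only if $v$ is more than $1/8$ away from the integers. Starting with the most significant bit, compute
$$d_k=v-2^k-\sum_{k'>k}2^{k'}b_{k'},\qquad b_k=H(8d_k+\tfrac12),\qquad \chi_k=H(16d_k-1)+H(-16d_k-1).$$

If $|d_k|\le1/16$ for some $k$, then $\chi_k=0$, and the first such $k$ shows that $v$ is within $1/16$ of an integer. Otherwise the $b_k$ are the binary digits of $\lfloor v\rfloor$, and all $\chi_k$ equal $1$ if $Q(X-j)\ne0$. In both cases,
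$$Q\Big(X-r-4\sum_k2^kb_k\Big)\prod_k\chi_k=Q(X-j),$$
and the bits are correct whenever this number is non-zero. The coefficient $f_j$ is obtained from the bits by a Boolean circuit whose NAND gates are written as $1-bb'$. These gates stay in $[0,1]$ even on non-Boolean inputs. Hence $\tilde f$ has a circuit of polynomial size with values bounded by some $E=2^{\mathrm{poly}(n)}$.

Finally, we replace $\sigma$ by a polynomial. Let $s$ be an $O(k)$-fold iterate of $t\mapsto(3t-t^3)/2$. It is odd, it is increasing and concave on $[0,1]$, and $0\le1-s(t)\le2^{-k}$ for $2^{-k}\le t\le1$. On $[0,1]$ we therefore have
$$t(1-s(t))\le2^{-k},\qquad t^2s'(t)\le2t(1-s(t/2))\le2^{2-k}.$$
Thus $z^2(1+s(z/2E))/2$ is $O(E^22^{-k})$-close to $\sigma$ in $C^1([-2E,2E])$. It is computed by $O(k)$ square gates with values $O(E^4)$. Remark B.2 with $k=\mathrm{poly}(n)$ completes the proof. ∎

## C Proofs for the reduced loss

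Let $T=2^{\lfloor m/20\rfloor}$. We write $O^*(x)$ for a quantity bounded by $x\,m^C2^{(n+\log_2\bar\gamma)^C}$. We assume that $m\ge(n+\log_2\bar\gamma)^{C_*}$, where $C_*$ is chosen last. Every factor $O^*(1)$ below is then at most $T^{1/100}$.

### C.1 Links

Let $\Gamma_u=\gamma_u\cdots\gamma_{m-1}$, so that $\Gamma_m=1$ and $\Gamma_u\ge2^{m-u}$. The *link* of $\theta$ is the function
$$A(s)=\mathcal N_\theta\big(s/(B\Gamma_1),0,\dots,0\big).$$
The link of $\theta_*$ is $A_*=\bar a_{m+1}$, where
$$\bar a_1(s)=s/\Gamma_1,\qquad \bar a_{u+1}=\gamma_u\tanh\bar a_u .$$
These functions are odd, increasing, and concave on $[0,\infty)$. They satisfy $|\bar a_u(s)|\le2^{u-m}|s|$ for $u\le m$.

Let $S=10^6$ and $S_1=2000S$, and let $c_0\le1/2$ be the absolute constant of Lemma D.1. An increasing smooth function $A$ is *$\eta$-faithful* if the following hold.

- **(F1)** $|A-A_*|\le\eta$ on $[-S_1,S_1]$.
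- **(F2)** For $|s|\le S_1$, the function $A$ extends holomorphically to the disc $|z-s|<c_0/\gamma$, and $|A(z)-A(s)|\le1$ there.
- **(F3)** $A'(s)\le200\gamma/s^2$ for $|s|\ge3$.

**Lemma C.1.** *The link of every $\theta\in\Omega$ satisfies (F2). Moreover,*
$$\prod_{u=1}^m\operatorname{sech}^2\big(0.9\,\bar a_u(s)\big)\le s^{-2}.\tag{1}$$
*In particular, $A_*'(s)\le\gamma/s^2$. Finally, $A_*(1)\ge0.7\gamma$, and $\psi_*=g\circ A_*$ satisfies $\psi_*''(1)\le-\gamma/12$.*

*Proof.* Let $|z-s|\le1/4$. We have $|\tanh'(v)|\le\cos^{-2}(\operatorname{Im}v)$ and $\prod_{i\ge1}\cos^{-2}(2^{-i})\le2$. By induction, replacing $s$ by $z$ changes the entries of $a^u$ by at most $2|z-s|/\Gamma_u$, and the output by at most $2\gamma|z-s|$. This gives (F2).

Inequality (1) follows from $\cosh(0.9v)\ge1+v^2/3\ge v/\tanh v$ and
$$\prod_{u=1}^m\frac{\tanh\bar a_u}{\bar a_u}=\frac{A_*(s)}{\gamma s}\le\frac1{|s|}.$$

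At $s=1$, we have
$$\bar a_m=\prod_{u<m}\frac{\tanh\bar a_u}{\bar a_u}\in[\tfrac89,1],\qquad \bar a_m'=\prod_{u<m}\operatorname{sech}^2\bar a_u\ge\tfrac23,\qquad \bar a_m''\le0 .$$
Hence $v=\tanh\bar a_m\in[0.7,0.77]$. Using $g''(t)\le e^{-t}g'(t)$, we get
$$\psi_*''(1)\le g'(\gamma v)\,\gamma(1-v^2)(\bar a_m')^2\big[\gamma(1-v^2)e^{-\gamma v}-2v\big].$$
The bracket is at most $-1$, and the factor in front of it is at least $\gamma/12$. ∎

Next we construct a radial potential that has a non-degenerate minimum for every faithful link. We write $\mathbb E$ for the average over $\varphi\in[0,2\pi]$.

**Lemma C.2.** *In time polynomial in $m$ and $\bar\gamma$, one can compute rationals $\kappa,\beta,\eta\in[\gamma^{-C},10^{-4}]$ and $r_0\in[20\kappa,13]$, and a positive integer $M\le\gamma^C$, with the following property. For an $\eta$-faithful $A$, put $\psi=g\circ A$ and*
$$U(r)=\mathbb E\,\psi(1+r\cos\varphi)+M\,\mathbb E\,\psi(\beta r\cos\varphi).$$
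*Then $\kappa\le U''\le1/\kappa$ on $[r_0-4\kappa,r_0+4\kappa]$, and $U'(r_*)=0$ for some $r_*$ with $|r_*-r_0|\le\kappa$. Moreover, $1/2\le\psi'\le1/\kappa$ on $[-\kappa,\kappa]$.*

*Proof.* The function $g$ is holomorphic and Lipschitz on $|\operatorname{Im}t|\le1$. By (F2) and Cauchy's estimates, the derivatives of $\psi$ and $\psi_*$ of any fixed order are at most $\gamma^C$ on $[-S_1,S_1]$, independently of $\eta$.

Let $V(r)=\mathbb E\,\psi_*(1+r\cos\varphi)$ and $k(r)=-V'(r)/r$. The function $k$ is smooth and even, and $k(0)\ge\gamma/24$. Since $V\ge0$ and $V(0)\le3\gamma/2$, it must fall to $k(0)/2$ within $[0,12]$. Hence there is a point where $k\ge\gamma/48$ and $k'\le-\gamma/576$. This point is at least $\gamma^{-C}$, because $k'(0)=0$. A grid search finds a rational $r_0\in[\gamma^{-C},13]$ with $k(r_0)\ge\gamma/50$ and $k'(r_0)\le-\gamma/600$.

The function $\tilde U(r)=V(r)+k(r_0)r^2/2$ satisfies
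$$\tilde U'(r_0)=0,\qquad \tilde U''(r_0)=-r_0k'(r_0)\ge\gamma^{-C}.$$
Choose $\kappa\le r_0/20$ such that $2\kappa\le\tilde U''\le1/(2\kappa)$ on the stated interval and $3/4\le\psi_*'\le1/(2\kappa)$ on $[-\kappa,\kappa]$. The latter is possible since $\psi_*'(0)=\gamma/2$. It now suffices to make $U'$, $U''$ and $\psi'$ differ from $\tilde U'$, $\tilde U''$ and $\psi_*'$ by at most $\kappa^2$.

Let $M$ be within $1$ of $8k(r_0)/(\beta\gamma)^2$. Since $\psi_*''(0)=\gamma^2/4$, the first two derivatives of $M\,\mathbb E\,\psi_*(\beta r\cos\varphi)$ are within $\gamma^C\beta^2$ of those of $k(r_0)r^2/2$. By (F1) and finite differences, the first two derivatives of $\psi-\psi_*$ are at most $\gamma^C\eta^{1/3}$ on $[-20,20]$. We choose first $\beta$ and then $\eta$ as sufficiently small inverse powers of $\gamma$. ∎

The radius $r_*$ depends on the link and is unknown to the reduction.

### C.2 The training set

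The reduced variables are $\zeta=(p,t)\in\mathbb R^4\times\mathbb R^{J+1}$, where $t=(t_0,\dots,t_J)$ and $J$ is the number of gates of $F$. The base point $\zeta^0$ has $p_1=p_2=(1,0)$ and all $t_i=r_0$. For an affine function $L$ of $\zeta$, the *sample* $(L,y)$ has label $y$ and input
$$x[L]=\frac1{B\Gamma_1}\big(L(\zeta^0),\ T\nabla L,\ 0,\dots,0\big).$$
Note that $\mathcal N_{\theta_*}(x[L])=A_*(L(\zeta^0))$.

We use integers $R$, $\Lambda$ and $1/\rho$ of size $2^{\mathrm{poly}(n+\log\gamma)}$, which are chosen in this order in the proof of Lemma C.5. Let $\nu_i=\Lambda^{-i}$ and define
$$w_i=2(t_0-t_i)/\nu_i^2\qquad(1\le i\le J).$$
In each affine function $z_i$ of the circuit $F$, replace $p$ by $r_0p$, multiply the constant term by $t_0$, and insert these $w_j$. This makes $z_i$ a linear function of $\zeta$. Put $z_0=0$ and
$$q_i=(t_i,\ \nu_iz_i)\in\mathbb R^2,\qquad 0\le i\le J .$$

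Let $K$ be an even integer of size $C\gamma m$, with $C$ large. Let $e_1,\dots,e_K$ be rational approximations, within $2^{-m}$, of $K$ equally spaced unit vectors in $\mathbb R^2$. We choose them in antipodal pairs and of norm at most $1$. For a number $s$ and an affine map $q$ with values in $\mathbb R^2$, let $\operatorname{Fan}(s,q,y)$ consist of the $K$ samples $(s+\langle e_k,q\rangle,y)$.

The training set contains the following groups.

| Group | Samples |
|---|---|
| Centre $a$, for $a=1,2$ | $\operatorname{Fan}(2S,\,100Sp_a,\,-1)$ |
| Rim $a$, for $a=1,2$ | $\operatorname{Fan}(2S,\,Sp_a,\,+1)$ |
| First fence | $(TL,+1)$ for $L=2\kappa\pm(t_0-r_0)$ |
| Second fence | $(TL,+1)$ for $L=R\pm\sum_iw_ij^{i-1}$ and $j=1,\dots,2J$ |
| Gates | $\operatorname{Fan}(1,q_i,-1)$ and $M$ copies of $\operatorname{Fan}(0,\beta q_i,-1)$, for $0\le i\le J$ |
| Signal | $(\rho z_{J+1},-1)$ |

The two centres, two rims and two fences are repeated until each has $N_1$ samples. Here $N_1$ is polynomially bounded and at least $1000$ times the number of gate and signal samples. All inputs have entries $O^*(T^2)2^{-m}\le1$.

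The *reduced loss* is the sum over all these samples,
$$\Psi_A(\zeta)=\sum_{(L,y)}g\big(-yA(L(\zeta))\big).$$
At $\theta_*$ their total loss is $\Psi_*:=\Psi_{A_*}(\zeta^0)\le7(\gamma+1)N_1$. In Appendices D and E we add *calibration samples*, whose functions $L$ are constant.

### C.3 Stationary points of the reduced loss

In this subsection, $A$ is $\eta$-faithful with $\eta$ from Lemma C.2.

**Lemma C.3.** *There is $R_1=2^{\mathrm{poly}(J)}R$ such that $\Psi_A(\zeta)\le\Psi_*+N_1/4$ implies*
$$\tfrac1{100}\le\|p_1\|,\|p_2\|\le10,\qquad |t_0-r_0|\le3\kappa,\qquad \|w\|_\infty\le R_1.\tag{2}$$

*Proof.* Let $A_\infty=\lim_{s\to\infty}A_*(s)\ge0.7\gamma$. By (F1), (F3) and Lemma C.1, both $A(\pm s)$ and $A_*(\pm s)$ are within $A_\infty/1000$ of $\pm A_\infty$ for $s\ge S$.

Normalize the loss of each sample by subtracting $g(-A_\infty)$ and dividing by $A_\infty$. Call $(L,y)$ *wrong* if $yL\le-S$ and *right* if $yL\ge S$. Recall that $g$ is $1$-Lipschitz and $g(v)-g(-v)=v$. Under $A$, every sample therefore costs at least $-0.001$ and every wrong sample at least $0.999$. Under $A_*$, every sample costs at most $1$ and every right sample at most $0.001$.

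At $\zeta^0$, all rim and fence samples are right, as are at least $48\%$ of each centre. The normalized value of $\Psi_*$ is thus at most $1.047N_1$.

At any $\zeta$, at least half of each centre is wrong, because the $e_k$ come in antipodal pairs. There are at least $N_1/4$ further wrong samples in each of the following cases.

- If $\|p_a\|<1/100$, the whole centre $a$ is wrong.
- If $\|p_a\|>10$, more than a quarter of rim $a$ is wrong.
- If $|t_0-r_0|>3\kappa$, half of the first fence is wrong.
- If $|\sum_iw_ij^{i-1}|>2R$ for more than $J$ values of $j$, a quarter of the second fence is wrong.

In these cases,
$$\Psi_A(\zeta)-\Psi_*\ge A_\infty(1.243-1.047)N_1>N_1/4,$$
so none of them occurs. The polynomial $\sum_iw_ij^{i-1}$ is then bounded by $2R$ at $J$ of the points $1,\dots,2J$, and Lagrange interpolation bounds $w$. ∎

**Lemma C.4.** *Let $q$ have coefficients $O^*(1)$, and suppose that $|s|+\|q(\zeta)\|\le S_1-1$. Then the gradient of the total loss of $\operatorname{Fan}(s,q,y)$ at $\zeta$ is*
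$$K\,\nabla_\zeta\,\mathbb E\,g\big(-yA(s+\|q(\zeta)\|\cos\varphi)\big)+O^*(2^{-m}).$$

*Proof.* Consider the gradient of the loss of one sample as a function of the angle of its unit vector. By (F2), it is holomorphic and bounded by $O^*(1)$ on a strip of half-width $c/\gamma$. For a $2\pi$-periodic holomorphic function bounded by $D$ on a strip of half-width $b$, the mean over $K$ equally spaced points differs from the mean over the circle by at most $2D/(e^{bK}-1)$ (Trefethen & Weideman, 2014). Rounding the unit vectors adds $O^*(2^{-m})$. ∎

**Lemma C.5.** *If $\zeta$ satisfies (2) and $\|\nabla\Psi_A(\zeta)\|\le T^{-1/3}$, then $\|\nabla f(\alpha(p))\|\le2^{-n-1}$.*

*Proof.* Write $\varrho_i=\|q_i\|$. We let $E$ denote bounds $2^{\mathrm{poly}(n+\log\gamma)}$ that do not depend on $\Lambda$, $\rho$ or $m$. Bounds $E_\Lambda$ may also depend on $\Lambda$.

**The exact evaluation.** Consider the equations $\varrho_i=r_*$ with $t_i>0$, for $0\le i\le J$. They say that $t_0=r_*$ and
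$$\frac{w_i}{r_*}=\sigma_i\Big(\frac{z_i}{r_*}\Big),\qquad \sigma_i(z)=\frac{2z^2}{1+\sqrt{1-\nu_i^2z^2}} .$$
Let $F_\Lambda$ be the circuit $F$ with gates $\sigma_i$. These gates are $E\Lambda^{-2}$-close to $z^2$ in $C^1$ on the relevant interval. Both components of $r_0p/r_*$ have norm in $[1/200,11]$. By Remark B.2, for large $\Lambda$ the equations have a solution $t^*=t^*(p)$, whose values $w_i^*$ are bounded by $2^{\mathrm{poly}(n)}$ independently of $\Lambda$. This solution satisfies
$$z_{J+1}(p,t^*(p))=r_*F_\Lambda(r_0p/r_*),\tag{3}$$
and $\nabla F_\Lambda$ is within $2^{-n-11}$ of $\nabla(f\circ\alpha)$. We choose $R\ge2$ such that $|\sum_iw_i^*j^{i-1}|\le R/2$ for all $j\le2J$. Then every fence function satisfies $L(t^*)\ge\kappa$.

**The point $t$ is close to $t^*$.** Fix $p$. The set of $t$ satisfying (2) is convex and contains $t^*$. On this set, $|z_i|\le E$ and $\|\nabla_tz_i\|\le E\nu_{i-1}^{-2}$ for $i\ge1$. Let $\mathbf 1_i$ be the $i$-th unit vector. Since $\varrho_i\nabla_t\varrho_i=t_i\mathbf 1_i+\nu_i^2z_i\nabla_tz_i$, we get
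$$|\varrho_i-t_0|\le E\Lambda^{-2},\qquad \|\nabla_t\varrho_i-\mathbf 1_i\|\le E\Lambda^{-2}.\tag{4}$$
For large $\Lambda$, Lemma C.2 then gives $U'(\varrho_i)=k_i(\varrho_i-r_*)$ with $k_i\in[\kappa,1/\kappa]$.

We differentiate $\Psi_A$ in the direction $d=t-t^*$. The centres and rims do not depend on $t$. By (4), both $\varrho_i-r_*$ and $\langle\nabla_t\varrho_i,d\rangle$ are within $E\Lambda^{-2}\|d\|$ of $d_i$. By Lemma C.4, for large $\Lambda$ the gates contribute
$$K\sum_iU'(\varrho_i)\langle\nabla_t\varrho_i,d\rangle+O^*(2^{-m})\ \ge\ \tfrac\kappa2\|d\|^2-O^*(2^{-m}).$$

The loss of a fence sample decreases in $L$. Its contribution is therefore non-negative if $L(t)\le L(t^*)$. Otherwise $L(t)\ge\kappa$, and (F3) bounds its absolute value by $200\gamma/(T\kappa)$. The signal contributes at most $E_\Lambda\rho\|d\|$ in absolute value. Altogether,
$$\tfrac\kappa2\|d\|^2\le E_\Lambda\rho\|d\|+O^*(T^{-1/3}).$$
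Since $1/\rho=O^*(1)$, this implies $\|d\|\le E_\Lambda\rho$. For small $\rho$, all fence functions now satisfy $L(t)\ge\kappa/2$. By (F3), the full gradient of the fences is $O^*(1/T)$.

**The angles are stationary.** Fix $a\in\{1,2\}$, and let $\dot p$ be the velocity of $p$ when $p_a$ rotates at unit angular speed. By (4), there is a unique vector $v(t)=(\dot p,\dot t)$ along which all $\varrho_i$ have derivative zero. It has norm at most $E_\Lambda$ and is $E_\Lambda$-Lipschitz in $t$.

By Lemma C.4, every fan has derivative $O^*(2^{-m})$ along $v(t)$. Apart from the fences, only the signal remains, so
$$\rho\,\psi'(\rho z_{J+1})\,\big|\langle\nabla z_{J+1},v(t)\rangle\big|=O^*(T^{-1/3}).$$
Here $\psi'(\rho z_{J+1})\ge1/2$ for small $\rho$. Consequently,
$$\big|\langle\nabla z_{J+1},v(t^*)\rangle\big|\le E_\Lambda\rho+O^*(T^{-1/3}).$$

The vector $v(t^*)$ is the derivative of $(p,t^*(p))$ along the rotation. By (3), the inner product on the left is within $11\cdot2^{-n-11}r_*$ of $r_*\,\partial_af(\alpha(p))/2\pi$. Since $r_*\ge\kappa$, a sufficiently small $\rho$ gives $|\partial_af(\alpha(p))|\le2^{-n-2}$ for $a=1,2$. ∎

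Under the hypotheses of Lemma C.5, computing $\alpha(p)$ within $2^{-n-1}$ solves the instance. It remains to derive these hypotheses for actual networks.

## D Proofs in the width-one setting

Here $\gamma_u=2$ for all $u$. In particular, the bounds of Lemma C.2 are absolute constants.

**Lemma D.1.** *There is an absolute constant $c_0\in(0,1/2]$ for which the following holds for all sufficiently small $\eta$, uniformly in $m$. Let $\mathcal G$ be a grid of mesh at most $\eta/4$ in $[-S_1-1,S_1+1]$ that contains the endpoints. If the link $A$ of a width-one network with arbitrary real parameters satisfies $|A-A_*|\le\eta/2$ on $\mathcal G$, then $A$ is $\eta$-faithful.*

*Proof.* The link is a composition of affine maps and $\tanh$. It is therefore monotone, and the hypothesis forces $A'>0$. Since $A_*$ is $2$-Lipschitz, we get $|A-A_*|\le\eta$ on $[-S_1-1,S_1+1]$. This gives (F1).

The Schwarzian derivative of $\tanh$ is $-2$, so that of $A$ is negative. Equivalently, $(A')^{-1/2}$ is convex. We have $A_*(1)\ge1.4$ and $A_*\le2$. For $\eta\le0.1$, it follows that $A'\ge1.2$ somewhere in $(0,1)$ and $A'\le0.8$ somewhere in $(2,3)$. Convexity then gives $A'(s)^{-1/2}\ge s/15$ for $s\ge3$. The same argument applies to negative $s$, which proves (F3).

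Let $I=A(\mathbb R)$. The function $\operatorname{artanh}$ is univalent on $(\mathbb C\setminus\mathbb R)\cup(-1,1)$ and maps non-real numbers to non-real numbers. Hence $\phi=A^{-1}$ extends univalently to $(\mathbb C\setminus\mathbb R)\cup I$.

We have $A_*'(s)\ge2e^{-4|s|}$. So for small $\eta$, this domain contains a disc of an absolute radius $b\le1$ around every point of $I_1=A([-S_1,S_1])$. The Koebe distortion theorem gives $|\phi''/\phi'|\le4/b$ on $I_1$ (Duren, 1983, Chapter 2). The interval $I_1$ has length at most $5$, and $\phi'\ge1$ somewhere on it. Therefore $\phi'\ge e^{-20/b}$ on $I_1$. By the Koebe one-quarter theorem, the image of the disc around $A(s)$ contains the disc of radius $be^{-20/b}/4$ around $s$. Inverting $\phi$ on this disc proves (F2). ∎

*Proof of Theorem 3.3.* Take $m$ to be a sufficiently large polynomial in $n$, and $\ell_0=J+6$. Fix a constant $\eta$ that is small enough for Lemmas C.2 and D.1, and a rational grid $\mathcal G$ of constant size.

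We add $N_0$ calibration samples, divided equally among the inputs $x[s]$ with $s\in\mathcal G$. At $x[s]$, a fraction $\pi_s$ has label $+1$, where $|\pi_s-g'(A_*(s))|\le\eta'$. The mean loss at this input is $g(A(s))-\pi_sA(s)$. The function $g$ is convex, and strongly convex on $[-3,3]$. Hence, for small $\eta'$, the excess of this loss over its value at $\theta_*$ is always at least $-C\eta'^2$, and it is at least $c\eta^2$ if $|A(s)-A_*(s)|>\eta/2$.

Thus there is a constant $c_1>0$ such that, for all small $\eta'$, a deviation larger than $\eta/2$ at any grid point raises the total calibration loss by at least $c_1N_0$. Choose the constant integer $N_0/N_1$ such that $c_1N_0>22N_1$. Then choose the constant $\eta'$ such that $C\eta'^2N_0\le N_1/8$. We take $N_1$ divisible by the constants needed to realize the fractions $\pi_s$. Finally, let
$$\delta_0=\frac{N_1}{8(N_0+7N_1)},$$
which is an absolute constant with $N\delta_0\le N_1/8$.

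Suppose that $\Phi(\theta)\le\Phi(\theta_*)+\delta_0$. Since $\Psi_*\le21N_1$, no grid point deviates by more than $\eta/2$. By Lemma D.1, the link $A$ is $\eta$-faithful. Write $W^1=(W_0,W')$, where $W_0\ne0$ because $A$ is not constant, and put
$$\zeta=\zeta^0+TW'/W_0 .$$
Then $\mathcal N_\theta(x[L])=A(L(\zeta))$ for every affine $L$. It follows that
$$\Psi_A(\zeta)\le\Psi_*+N_1/4,\qquad \nabla\Psi_A(\zeta)=\frac{NW_0}{T}\,\nabla_{W'}\Phi(\theta).$$
Lemma C.3 gives (2).

In case (b), we obtain $\|\nabla\Psi_A(\zeta)\|\le N2^{m/50}/T\le T^{-1/3}$. In case (a), (2) implies $\|W'\|_\infty=O^*(1/T)\le1/2$. These weights are at least $3/2$ away from the boundary of the box, so $1$-stationarity gives $\|\nabla_{W'}\Phi\|\le1$ and the same bound holds. Lemma C.5 completes the proof. ∎

## E Proofs in the arbitrary-width setting

Negating the incoming weights, the bias and the outgoing weights of a hidden neuron preserves $\Omega$, the network function and stationarity. Call $\theta\in\Omega$ *$\epsilon$-aligned* if, after such sign changes,

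- all $W^1_{j0}$ and all weights of the layers $2,\dots,m+1$ lie in $[(1-\epsilon)B,B]$;
- at the input $0$, all entries of $a^1,\dots,a^{m+1}$ lie in $[-\epsilon,\epsilon]$.

We assume $\epsilon\le c/m$ throughout.

**Lemma E.1.** *Let $\tau=\epsilon/(2\gamma)$. The total loss of the two samples $(\tau,+1)$ and $(-\tau,-1)$ is minimized over $\Omega$ at $\theta_*$. If it exceeds this minimum by at most $\epsilon_1=c\epsilon^3/\bar\gamma^2$ at $\theta\in\Omega$, then $\theta$ is $\epsilon$-aligned.*

*Proof.* Write the pre-activations at the two inputs as $\mu^u_j\pm\Delta^u_j$, and abbreviate $\bar a_u=\bar a_u(\tau)\le\epsilon/2$. Half the difference of the two activations is
$$d^u_j=\tanh(\Delta^u_j)\,\frac{1+\cosh2\Delta^u_j}{\cosh2\mu^u_j+\cosh2\Delta^u_j}.\tag{5}$$
By induction, $|\Delta^u_j|\le\bar a_u$. With $\mu,\Delta$ referring to the output, the total loss equals
$$2g(-\Delta)+\log\Big(1+\frac{\cosh\mu-1}{1+\cosh\Delta}\Big)\ \ge\ 2g(-\bar a_{m+1}).$$
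Equality holds at $\theta_*$. An excess of at most $\epsilon_1$ gives $\bar a_{m+1}-\Delta\le C\epsilon_1$ and $\mu^2\le C\epsilon_1$.

Let $\lambda_u=\max_j|\Delta_j^u|/\bar a_u$. Then $\lambda_{u+1}\le\tanh(\lambda_u\bar a_u)/\tanh\bar a_u$, so
$$1-\lambda_{u+1}\ge(1-\lambda_u)\operatorname{sech}^2\bar a_u .$$
We have $\bar a_{m+1}\ge\epsilon/4$ and $\prod_u\operatorname{sech}^2\bar a_u\ge1/2$. Hence $1-\lambda_u\le\epsilon_2:=C\epsilon_1/\epsilon$ for all $u$.

For a neuron $i$ attaining $\lambda_{u+1}$, we get
$$\sum_{j=1}^{\ell_u}|W^{u+1}_{ij}d^u_j|\ge(1-\epsilon_2)\,\ell_uB\tanh\bar a_u .$$
No term exceeds $B\tanh\bar a_u$. Therefore $|d^u_j|\ge(1-\bar\gamma\epsilon_2)\tanh\bar a_u$ for every $j$. By (5), every hidden neuron satisfies
$$|\Delta^u_j|\ge(1-C\bar\gamma\epsilon_2)\bar a_u,\qquad (\mu_j^u)^2\le C\bar\gamma\epsilon_2 .$$

Change signs so that all $\Delta^u_j>0$. We can now repeat the argument for every neuron $i$, without absolute values, and obtain $W^{u+1}_{ij}\ge(1-C\bar\gamma^2\epsilon_2)B$. The bound on $W^1_{j0}$ follows from that on $\Delta^1_j$. All pre-activations are thus increasing in input coordinate $0$, so their values at the input $0$ are bounded by $|\mu_j^u|+\Delta_j^u$. For small $c$, these estimates give $\epsilon$-alignment. ∎

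**Lemma E.2.** *The link of an $\epsilon$-aligned $\theta$ is $Cm\gamma\epsilon$-faithful.*

*Proof.* The link is increasing, and (F2) holds by Lemma C.1. For $|b|\le\epsilon$ and all real $v$, the addition formula gives
$$\tanh(b+v)-\tanh b=(1+O(\epsilon))\tanh v,\qquad \operatorname{sech}^2(b+v)=(1+O(\epsilon))\operatorname{sech}^2v .$$
For $\lambda>0$, the ratio $\tanh(\lambda v)/\tanh v$ lies between $1$ and $\lambda$. By induction, uniformly in $s$,
$$a_j^u(x[s])-a_j^u(0)=(1+O(m\epsilon))\,\bar a_u(s).$$
For $u=m+1$ this gives (F1). The chain rule and (1) give
$$A'(s)\le2\gamma\prod_{u=1}^m\operatorname{sech}^2\big(0.9\,\bar a_u(s)\big)\le2\gamma/s^2,$$
which proves (F3). ∎

The last lemma shows that an aligned network effectively has width one. Let $P(\xi)$ be the output when the first pre-activation is $a^1=b^1+\xi/\Gamma_1$, and let $\omega_j=W^1_{j0}/B$. Thus $A(s)=P(s\omega)$.

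**Lemma E.3.** *For an $\epsilon$-aligned $\theta$, there is a probability vector $\pi$ with $\pi_j\ge1/(2\ell_1)$ such that $s(\xi)=\sum_j\pi_j\xi_j/\omega_j$ satisfies*
$$P(\xi)=A(s(\xi))+O^*(T^{-6}),\qquad \partial_jP(\xi)=\frac{\pi_j}{\omega_j}A'(s(\xi))+O^*(T^{-3})$$
*whenever $\|\xi\|_\infty=O^*(T^2)$.*

*Proof.* Differentiate in a direction of $\xi$ with entries in $[-1,1]$. Since $|\tanh'|,|\tanh''|\le1$ and $\gamma_u\ge2$, induction bounds the first and second derivatives of the entries of $a^u$ by $\Gamma_u^{-1}$ and $\Gamma_u^{-2}$, for $u\le m$. For $P$, the bounds are $\gamma$ and $2\gamma$.

Let $\mathcal J_u$ be the Jacobian of $a^u$ at $\xi=0$. It is multiplied at each layer by a matrix with entries $(1+O(\epsilon))B$. In particular, the entries of $\mathcal J_u\omega$ are positive and agree up to a factor $1+O(\epsilon)$. Therefore, from layer $u$ to layer $u+1$, the vector of ratios
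$$\big((\mathcal J_u\xi)_j/(\mathcal J_u\omega)_j\big)_j$$
is multiplied by a stochastic matrix with entries at least $1/(2\ell_u)$. Such a matrix at least halves the difference between the largest and the smallest entry.

Put $k=\lceil m/2\rceil$ and define
$$s(\xi)=(\mathcal J_k\xi)_1/(\mathcal J_k\omega)_1.\tag{6}$$
This has the claimed form, with $\pi$ the first row of the product of the stochastic matrices. If $\|\xi\|_\infty\le D$ and $D\ge1$, then $|s(\xi)|\le2D$, and Taylor's theorem gives
$$\|a^k(\xi)-a^k(s(\xi)\omega)\|_\infty\le C\big(D2^{-k}\Gamma_k^{-1}+D^2\Gamma_k^{-2}\big).$$
The output is $\gamma\Gamma_k$-Lipschitz in $a^k$ for the maximum norm. Hence
$$|P(\xi)-A(s(\xi))|\le C\gamma D^22^{-m/2},$$
which is the first claim. Both functions have second partial derivatives $O(\gamma)$. A difference quotient with step $T^{-3}$ gives the second claim. ∎

*Proof of Theorem 3.2.* We first reduce the given instance to the problem of Theorem B.1, which increases $n$ polynomially. Take $\eta$ from Lemma C.2 and let $\epsilon=c\eta/(m\gamma)$. As calibration samples, we add $\lceil8(\gamma+1)/\epsilon_1\rceil N_1$ copies of the pair in Lemma E.1. Set $\delta=N_1/(8N)$. The training set has polynomial size, and $\delta\ge(m\bar\gamma)^{-C}$.

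Let $\theta\in\Omega$ be $1$-stationary with $\Phi(\theta)\le\Phi(\theta_*)+\delta$. Since $\Psi_*\le7(\gamma+1)N_1$, the excess loss of each pair is at most $\epsilon_1$. By Lemmas E.1 and E.2, the point $\theta$ is $\epsilon$-aligned and its link is $\eta$-faithful. We carry out the sign changes and define
$$\zeta_i=\zeta_i^0+T\sum_j\pi_j\frac{W^1_{ji}}{W^1_{j0}},\qquad 1\le i\le J+5 .$$

The input $x[L]$ corresponds to $\xi=\Gamma_1W^1x[L]$, which satisfies $\|\xi\|_\infty=O^*(T^2)$ and $s(\xi)=L(\zeta)$. The calibration loss is not smaller than at $\theta_*$. By Lemma E.3,
$$\Psi_A(\zeta)\le\Psi_*+N_1/8+O^*(T^{-6}),$$
so Lemma C.3 gives (2). Lemma E.3 also yields
$$N\frac{\partial\Phi}{\partial W^1_{ji}}=\frac{T\pi_j}{W^1_{j0}}\,\partial_i\Psi_A(\zeta)+O^*(T^{-1}).\tag{7}$$

Fix $i$. By (2), we have $\sum_j\pi_jW^1_{ji}/W^1_{j0}=O^*(1/T)$. Hence there are $j$ and $j'$ with $W^1_{ji}\ge-1/2$ and $W^1_{j'i}\le1/2$. Since $B\ge2$, stationarity implies
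$$\partial\Phi/\partial W^1_{ji}\le1,\qquad \partial\Phi/\partial W^1_{j'i}\ge-1 .$$
Inserting these inequalities into (7) gives $|\partial_i\Psi_A(\zeta)|=O^*(1/T)$. Therefore Lemma C.5 applies.

It remains to compute $\zeta$ from $\theta$. By (6),
$$\zeta_i=\zeta_i^0+T\,\frac{\partial_{x_i}a_1^k(0)}{\partial_{x_0}a_1^k(0)},\qquad k=\lceil m/2\rceil .$$
This ratio is unaffected by the sign changes, and its denominator has absolute value at least $1$. It can thus be computed to polynomially many bits in polynomial time. Approximating $\alpha(p)$ within $2^{-n-1}$ solves the instance. ∎
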